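\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rea}{Re}

\begin{document}

\title[Optimal RIP for the double quantum Fourier transform]
{Restricted isometry property of the double quantum Fourier transform:
the optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
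Junge and Lee measure an $n\times n$ matrix against random two-sided
time-frequency shifts of one fixed matrix, the instrument, and obtain the
restricted isometry property (RIP) at rank $r$ from $O(rn\ln^6n)$ measurements.
We determine how far this can be improved by any instrument. For prime $n$,
every rank and fixed distortion, the optimal number of measurements has order
\[
rn\cdot\min\Big\{\ln\frac{en}{r},\ \frac{\ln(en)}{\ln(en/r)},\
\sqrt{\frac{\ln n}{\ln\ln n}}\Big\}.
\]
Thus a single instrument attains the Gaussian rate $rn$ at all ranks
$r\le n^{1-\eps}$, whereas at intermediate ranks no instrument does. An explicit
cubic chirp needs only $O(rn\ln(en/r))$ measurements and is optimal at large ranks.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian measurements satisfy the \emph{restricted isometry property} (RIP) on
$n\times n$ matrices of rank $r$ once their number is of order $rn$ \cite{CP}.
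Junge and Lee \cite{JL1,JL2} replaced the Gaussian matrices by random elements of
the orbit of a single matrix, at the price of several logarithmic factors. In
this paper we find the part of that price that cannot be avoided.

We work in the setting of \cite[Section~2.2]{JL2}, with $n\ge5$ prime. Let
$\omega=e^{2\pi\mathfrak i/n}$, and let $\Lambda e_l=\omega^le_l$ and
$\Sh e_l=e_{l+1}$ be the modulation and the cyclic shift on $\C^n$. For
$u=(k,j)\in\Z_n^2$ put $W_u=\Lambda^k\Sh^j$. The \emph{double quantum Fourier
transform} is the projective action of $G=\Z_n^2\times\Z_n^2$ on $M_n$ given by
\[
\sigma(u,v)a=W_u\,a\,W_v^* .
\]
We write $\|\cdot\|_q$ for the Schatten norms. An \emph{instrument} is a matrix
$\eta$ with $\|\eta\|_2=n$. Let $g_j=(u_j,v_j)$, $1\le j\le m$, be independent and
uniform in $G$, and let $Y_j=\sigma(g_j)\eta$. The distortion on a set
$\mathcal T\subset M_n$ is
\[
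\Delta(\mathcal T)=\sup_{x\in\mathcal T}
\Big|\frac1m\sum_{j=1}^m|\langle Y_j,x\rangle|^2-\|x\|_2^2\Big| .
\]
Our lower bound concerns exactly low-rank matrices, and our upper bounds hold on
the larger generalized sparsity model of \cite{JL1}. These are the sets
\[
\Sigma_r=\{x: \operatorname{rank}x\le r,\ \|x\|_2\le1\}\ \subset\
D_r=\{x:\|x\|_1\le\sqrt r,\ \|x\|_2\le1\},\qquad 1\le r\le n .
\]
By \cite[Corollary~2.4]{JL2}, $\Delta(\Sigma_r)\le\delta$ holds with high
probability when
\begin{equation}\label{JLbound}
m\ge C\delta^{-2}(1+\ln m)^3\inf_{q\ge2}q^3r^{1-2/q}\|\eta\|_q^2 .
\end{equation}
For $\eta=\sqrt n\,\Id$ this gives $O(rn\ln^6n)$ measurements, as in the theorems
of Liu \cite{Liu} on Pauli measurements and, for $r=1$, of Aubrun \cite{Au}. We
show that the correct factor in place of $\ln^6n$, for the best instrument, is
\begin{equation}\label{defL}
L=\min\Big\{\ell,\ \frac{\ln(en)}{\ell},\ L_0\Big\},\qquad\text{where}\quad
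\ell=\ln\frac{en}{r},\quad L_0=\sqrt{\frac{\ln n}{\ln\ln n}} .
\end{equation}

\subsection{A lower bound for every instrument}

The first result limits all possible improvements of \eqref{JLbound}.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c>0$ such that, for every instrument and every $r$,
\[
\PP\big(\Delta(\Sigma_r)<1\big)\le\frac1n\qquad\text{provided}\qquad m\le c\,rnL .
\]
\end{theorem}

The three terms in \eqref{defL} come from one obstruction. Suppose that $k$
samples share their right factor $W_v$ and that their left factors almost
commute. These left factors have an approximate joint eigenspace, on which the
$k$ measurements behave like one measurement repeated $k$ times. The eigenspace
has dimension $ne^{-O(k)}$, which exceeds $r$ if $k\lesssim\ell$. A right factor
is shared $k$ times if $k\ell\lesssim\ln n$. Almost commuting left factors occur
if $k^2\ln k\lesssim\ln n$.

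The closest earlier lower bound that we know of is due to B{\l}asiok et al.\
\cite{BLLMR}. It concerns one fixed system, the Walsh matrix, and finds a
subgroup that the sample misses. Here the instrument is arbitrary, and it is the
upper RIP inequality that fails.

\subsection{A deterministic instrument with one logarithm}

The bound \eqref{JLbound} depends only on the singular values of $\eta$, and it is
smallest for $\eta=\sqrt n\,\Id$. That instrument needs of order $n\ln n$
measurements already for $r=1$, since each of the $n$ cyclic diagonals must be
sampled. We take into account a second parameter,
\[
\kappa(\eta)=\frac1n\max_{g\in G\setminus\{0\}}|\langle\eta,\sigma(g)\eta\rangle| .
\]
When it is bounded, the factor $q^2(1+\ln m)^3$ can be dropped from \eqref{JLbound}.

\begin{theorem}\label{thm:det}
Let $0<\delta<1$, $2\le q<\infty$ and $\kappa(\eta)\le\kappa$. Then
$\PP(\Delta(D_r)>\delta)\le1/n$ provided
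\[
m\ge C(\delta,\kappa)\,q\,r^{1-2/q}\|\eta\|_q^2 .
\]
In particular, if $\nu$ is a quadratic nonresidue modulo $n$ and
\begin{equation}\label{chirp}
\eta_{ab}=\omega^{a^3+3\nu ab^2},\qquad a,b\in\Z_n,
\end{equation}
then $m\ge C(\delta)\,rn\ln(en/r)$ suffices for every $r$.
\end{theorem}

The matrix \eqref{chirp} is the version over $\mathbb F_{n^2}$ of Alltop's cubic
sequence \cite{Al}. The proof adapts the descent argument of Burstein, Iosevich
and Krause \cite{BIK}, who obtained the RIP of order $r$ for flat orthogonal
transforms of size $n$ from $O(r\ln(2r)\ln(2en/r))$ rows. From them we take the
idea of running one potential through all amplitude levels in decreasing order.
The case $r=n$ is a covariance estimate with heavy tails, of the kind proved by
Tikhomirov \cite{Ti}.

\subsection{Reaching the Gaussian rate with one instrument}

At lower ranks, most instruments meet the lower bound. The instrument below is
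chosen once and is then used for all the stated ranks.

\begin{theorem}\label{thm:gen}
There is a set of instruments, of normalized measure at least $1-1/n$ on the
sphere $\|\eta\|_2=n$, each of which has the following property. For $0<\delta<1$
and every $r$ with $\ell\ge L_0$,
\[
\PP\big(\Delta(D_r)>\delta\big)\le\frac1n\qquad\text{provided}\qquad
m\ge C(\delta)\,rnL .
\]
\end{theorem}

If $\ell<L_0$, then $L$ is of order $\ell$ and Theorem~\ref{thm:det} applies.
Hence the three theorems cover all ranks.

\begin{cor}\label{cor:main}
Fix $0<\delta<1$. The least $m$ for which some instrument satisfies
$\Delta(\Sigma_r)\le\delta$ with probability at least $1/2$ lies between $c\,rnL$
and $C(\delta)\,rnL$. The same holds for $D_r$.
\end{cor}

\begin{table}[h]
\caption{Optimal order of $m$ at fixed distortion.}
\begin{tabular}{l|c|c}
Range of $\ell=\ln(en/r)$ & $m$ & attained by\\ \hline\hline
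$\ell\le L_0$ & $rn\ell$ & the chirp \eqref{chirp}\\ \hline
$L_0\le\ell\le L_0\ln\ln n$ & $rn\sqrt{\ln n/\ln\ln n}$ & most instruments\\ \hline
$\ell\ge L_0\ln\ln n$ & $rn(\ln n)/\ell$ & most instruments
\end{tabular}
\end{table}

In particular $C(\delta)\eps^{-1}rn$ measurements suffice for $r\le n^{1-\eps}$. We
are not aware of an earlier low-rank RIP at this rate for the orbit of a group of
order polynomial in $n$. The estimates for random instruments in
\cite[Section~4.2]{JL2} use additional random signs and lose logarithmic factors.
The bounds for sparse vectors in \cite{KMR,GF} also lose such factors, as does the
recovery guarantee $O(rn\ln n)$ for projective $4$-designs in \cite{KRT}.

To remove the last logarithm we use the fact that the $Y_j$ are far from
commuting. For Gaussian matrices this is the intrinsic freeness of Bandeira,
Boedihardjo and van Handel \cite{BBvH}, and we apply their inequality to small
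sets of samples. Large sets are too numerous for a union bound. For them we use a
barrier function in the manner of \cite{BSS,SV,ALO}, with a correction that is
small in the Hilbert--Schmidt norm. We make no attempt to optimize the dependence
on $\delta$.

\subsection{Organization}

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:filter} reduces
the upper bounds to the construction of a sequential procedure that we call a
filter. Sections~\ref{sec:det} and~\ref{sec:gen} construct two filters and prove
Theorems~\ref{thm:det} and~\ref{thm:gen}.

\subsection{Notation}

The letters $c,C$ denote positive numerical constants whose values may change, and
any dependence on parameters is displayed. We write $\langle a,b\rangle=\tr(a^*b)$,
$\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The
matrix $Y$ has the law of $Y_1$. With $[(k,j),(k',j')]=kj'-jk'$, we have the
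standard identities
\begin{equation}\label{weyl}
W_uW_{u'}=\omega^{[u,u']}W_{u'}W_u,\qquad
\tr(W_u^*W_{u'})=n1_{\{u=u'\}},\qquad
\E_uW_u^*aW_u=\frac{\tr a}{n}\Id .
\end{equation}
Also, $W_uW_{u'}$ is a unimodular multiple of $W_{u+u'}$.

\section{Almost commuting measurements}\label{sec:lower}

Fix an instrument $\eta$. Call $(u_1,\dots,u_k)\in(\Z_n^2)^k$ \emph{bad} if some
$x\in\Sigma_r$ satisfies
\[
\sum_{j=1}^k|\langle W_{u_j}\eta,x\rangle|^2\ge\frac{krn}{32} .
\]

\begin{lemma}\label{lem:bad}
If $r\le ne^{-3k}$, then a uniformly random $k$-tuple is bad with probability at
least $\frac{r}{2n}(3k^2)^{-k^2/2}$.
\end{lemma}

\begin{proof}
Write $u_j=w_j+u$, where $w_1,\dots,w_k,u$ are independent and uniform. Let
$\theta=1/(3k^2)$, and consider the event that $[w_i,w_j]/n$ is within $\theta$ of
an integer for all $i<j$. Given $w_1,\dots,w_{j-1}$, divide the torus
$(\mathbb R/\Z)^{j-1}$ into cubes of side $\theta$. The homomorphism
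$w\mapsto([w_i,w]/n)_{i<j}$ sends at least a fraction $\theta^{j-1}$ of $\Z_n^2$
into one cube. Subtracting one such $w$ from all of them gives equally many
admissible values of $w_j$. So the event has probability at least
$\theta^{k^2/2}$. Fix $w_1,\dots,w_k$ in it.

For unimodular $z_1,\dots,z_k$ let $S=\sum_jz_jW_{w_j}$. Reordering the product
$W_{w_1}\cdots W_{w_k}$ takes at most $k^2/2$ adjacent transpositions, so it
produces a phase with argument at most $\pi/3$ in absolute value. The coefficient
of $z_1\cdots z_k$ in $S^k$ is therefore a unitary matrix times a scalar of
modulus at least $k!/2\ge(k/e)^k$. By Parseval's identity in $z$ and H\"older's
inequality, we can choose $z$ so that
\[
\|S\|_{2k}^{2k}\ge\|S^k\|_2^2\ge n(k/e)^{2k}.
\]
Since $\|S\|\le k$, at least $n(e^{-2k}-4^{-2k})\ge ne^{-3k}\ge r$ singular values
of $S$ are at least $k/4$. Let $P$ be the projection onto $r$ leading right
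singular vectors of $S$. It does not depend on $u$.

By \eqref{weyl}, the variable $\|PW_u\eta\|_2^2$ has mean $rn$. It is at most
$n^2$, so it is at least $rn/2$ with probability at least $r/(2n)$. In that case
let $x\in\Sigma_r$ be the normalization of $SPW_u\eta$. Then
\[
k\sum_{j=1}^k|\langle W_{u_j}\eta,x\rangle|^2\ge|\langle SW_u\eta,x\rangle|^2
=\|SPW_u\eta\|_2^2\ge\frac{k^2}{16}\cdot\frac{rn}2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $m<rn$, all measurements vanish on some nonzero matrix supported on the first
$r$ rows, and $\Delta(\Sigma_r)\ge1$. So assume $rn\le m\le c\,rnL$. Then
$L\ge1/c$, and both $L$ and $n$ are large if $c$ is small. Put
$k=\lfloor L/10\rfloor$. Since $L\le\ell$, Lemma~\ref{lem:bad} applies.

We use only the first $rn$ samples. A given $v$ occurs at least $k$ times among
$v_1,\dots,v_{rn}$ with probability at least
\[
\binom{rn}{k}n^{-2k}(1-n^{-2})^{n^2}\ge\frac14\Big(\frac r{kn}\Big)^k .
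\]
Let $Z_v$ be the indicator that this happens and that the first $k$ of the
corresponding $u_j$ form a bad tuple. The counts of two distinct values of $v$ are
negatively associated, being multinomial. Given all the $v_j$, the two tuples are
independent and uniform. Hence the $Z_v$ are pairwise negatively correlated, and
$Z=\sum_vZ_v$ satisfies $\PP(Z=0)\le1/\E Z$. For $k\ge3$,
\[
\E Z\ge\frac{n^2}{8}\Big(\frac rn\Big)^{k+1}k^{-k}(3k^2)^{-k^2/2}
\ge\frac{n^2}{8}\exp\big(-2k\ell-2k^2\ln k\big).
\]
By \eqref{defL}, $2k\ell\le\frac15\ln(en)$ and $2k^2\ln k\le\frac1{50}\ln n$. Thus
$\E Z\ge n$.

If $Z_v=1$ and $x$ witnesses that the tuple is bad, then $xW_v^*\in\Sigma_r$ and
\[
\frac1m\sum_{j=1}^m|\langle Y_j,xW_v^*\rangle|^2\ge\frac{krn}{32m}
\ge\frac1{640c}\ge2 . \qedhere
\]
\end{proof}

\begin{rem}
The average of $\frac1m\sum_j|\langle Y_j,x\rangle|^2$ over the $n^2$ matrix units
$x$ is exactly $1$. So for $m\ge rn$ the proof bounds the ratio of the upper to the
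lower isometry constant from below by $c\,rnL/m$. Rescaling the measurements does
not help.
\end{rem}

\section{RIP from bounds on the large measurements}\label{sec:filter}

\subsection{Moments and truncation}

The parameter $\kappa(\eta)$ controls the variance of every quadratic function of $Y$.

\begin{lemma}\label{lem:var}
For every linear operator $P$ on $M_n$, the variable $\langle Y,PY\rangle$ has mean
$\tr P$ and variance at most $\kappa(\eta)^2\tr(P^*P)$. In particular:
\begin{enumerate}
\item[i)] $\E|\langle Y,x\rangle|^2=\|x\|_2^2$ and
$\E|\langle Y,x\rangle|^4\le(1+\kappa(\eta)^2)\|x\|_2^4$;
\item[ii)] $\langle Y,AYA'\rangle$ has mean $\tr A\tr A'$ and variance at most
$\kappa(\eta)^2\|A\|_2^2\|A'\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{weyl}, the $\sigma(h)$, $h\in G$, form an orthogonal basis of the
operators on $M_n$. Write $P=\sum_hP_h\sigma(h)$, so that $P_0=n^{-2}\tr P$ and
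$\sum_h|P_h|^2=n^{-2}\tr(P^*P)$. We have
$\sigma(g)^*\sigma(h)\sigma(g)=\chi_h(g)\sigma(h)$ for distinct characters
$\chi_h$ of $G$, with $\chi_0=1$. Therefore
\[
\langle\sigma(g)\eta,P\sigma(g)\eta\rangle
=\sum_hP_h\langle\eta,\sigma(h)\eta\rangle\chi_h(g),
\]
and Parseval's identity gives the claim. For i) and ii) take
$Py=\langle x,y\rangle x$ and $Py=AYA'|_{Y=y}$, respectively.
\end{proof}

Both upper bounds use the tail condition
\begin{equation}\label{tail}
\PP(|\langle Y,x\rangle|\ge t)\le Bt^{-3}\qquad\text{for all }x\in D_r,\ t>0 .
\end{equation}
We also use a symmetric set $\mathcal N\subset\Sigma_r$ with
\begin{equation}\label{net}
|\mathcal N|\le e^{Crn},\qquad D_r\subset4\conv\mathcal N .
\end{equation}
Indeed, the volume argument of \cite[Lemma~3.1]{CP} gives a symmetric $1/4$-net
$\mathcal N$ of $\Sigma_r$ of this size. It satisfies
$\Sigma_r\subset\mathcal N+\frac12\conv\Sigma_r$, so
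$\Sigma_r\subset2\conv\mathcal N$. Splitting the ordered singular values into
blocks of length $r$ shows that $D_r\subset2\conv\Sigma_r$.

For $1\le K$ and $T\le\infty$ define
\[
\mathcal E(K,T)=\sup_{x\in D_r}\sum_{j=1}^m|\langle Y_j,x\rangle|^2\,
1_{\{K\le|\langle Y_j,x\rangle|\le T\}} .
\]

\begin{lemma}\label{lem:trunc}
Under \eqref{tail}, with probability at least $1-e^{-n}$,
\[
\Delta(D_r)\le C\Big(K^2\sqrt{\frac{rn}m}+\frac BK+\frac{\mathcal E(K,\infty)}m\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal N'=\frac12(\mathcal N+\mathcal N)\subset D_r$. Polarization and
\eqref{net} give $\Delta(D_r)\le32\Delta(\mathcal N')$. By Hoeffding's inequality
and a union bound, with the stated probability the empirical mean of
$|\langle Y,x\rangle|^21_{\{|\langle Y,x\rangle|<K\}}$ is within
$CK^2\sqrt{rn/m}$ of its expectation for all $x\in\mathcal N'$. The complementary
part has expectation at most $3B/K$ and empirical mean at most
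$\mathcal E(K,\infty)/m$.
\end{proof}

\subsection{Filters}

To bound $\mathcal E(K,T)$ we read the large measurements one at a time and allow
ourselves to discard the atypical ones.

\begin{defi}
Consider finite sequences of triples $(t_i,\eps_i,y_i)$ with $1\le t_i\le T$,
$\eps_i\in\{\pm1,\pm\mathfrak i\}$ and $y_i\in\sigma(G)\eta$. A
\emph{$(B,T,Q)$-filter} is a deterministic rule that accepts or rejects each
triple, knowing only that triple and the earlier ones, such that:
\begin{enumerate}
\item[(F1)] for any earlier triples and any $t,\eps$, the triple $(t,\eps,Y)$ is
rejected with probability at most $Bt^{-3}$;
\item[(F2)] if some $x\in D_r$ satisfies $\Rea\langle\eps_iy_i,x\rangle\ge t_i/2$
for all $i$, then the sum of $t_i^2$ over the accepted triples is at most $Q$.
\end{enumerate}
\end{defi}

Measurements of size $t$ matter only if there are roughly $m/t^2$ of them or more.
There are then at most about $t^2$ choices per index, while a rejection has
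probability of order $t^{-3}$. So a fixed proportion must be accepted. The next
proposition makes this precise on all levels at once.

\begin{prop}\label{prop:filter}
Suppose that a $(B,T,Q)$-filter exists with $T\ge n^{1/4}$, and let $K\ge K_0(B)$
be a power of two. Then, with probability at least $1-2n^{-4}$,
\[
\mathcal E(K,T)\le C\big(Q+T^2+mK^{-1/4}\big).
\]
\end{prop}

\begin{proof}
Let $K=2^{l_0}$ and $l_1=\lfloor\log_2T\rfloor$. We may assume $l_0\le l_1$. A
\emph{pattern} consists of disjoint sets $J_l\subset\{1,\dots,m\}$ for
$l_0\le l\le l_1$, together with $\eps_j\in\{\pm1,\pm\mathfrak i\}$ for $j$ in their
union, such that each $k_l=|J_l|$ is either $0$ or at least $m2^{-9l/4}$. Present
the triples $(2^l,\eps_j,Y_j)$, $j\in J_l$, to the filter by decreasing $l$, and
within a level by increasing $j$. Let $b_l$ be the number of rejections at level
$l$, and put $h=\sum_llk_l$ and $h'=\sum_llb_l$.

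For a fixed pattern and large $l_0$, independence and (F1) give
\[
\E\,2^{2.9h'}\le\prod_l(1+B2^{-l/10})^{k_l}\le2^{\sum_lk_l}\le2^{0.02h}.
\]
A level $l$ of admissible size $k$ can be chosen in at most
$4^k\binom mk\le(4e2^{9l/4})^k$ ways. Hence, again for large $l_0$,
\[
\E\sum_{\rm patterns}2^{2.9(h'-0.8h)}\le\sum_{\rm patterns}2^{-2.3h}
\le\prod_{l\ge l_0}\sum_{k\ge0}(4e2^{-l/20})^k\le2 .
\]
So with probability at least $1-2n^{-4}$ every pattern has
$h'-0.8h\le2\log_2n$. Assume this event. Emptying the levels below $i$ gives another
pattern and does not change the decisions on the remaining levels. Thus
$\sum_{l\ge i}l(b_l-0.8k_l)\le2\log_2n$ for every pattern and every $i$. Since
$4^l/l$ is increasing and $l_1\ge\frac18\log_2n$, summation by parts yields
\begin{equation}\label{abel}
\sum_l4^l(b_l-0.8k_l)\le\frac{4^{l_1}}{l_1}\cdot2\log_2n\le16T^2 .
\end{equation}

Given $x\in D_r$, let $J_l=\{j:2^l\le|\langle Y_j,x\rangle|<2^{l+1}\}$, and choose
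$\eps_j$ with $\Rea\langle\eps_jY_j,x\rangle\ge\frac12|\langle Y_j,x\rangle|$. The
levels with $|J_l|<m2^{-9l/4}$ contribute at most
$4m\sum_{l\ge l_0}2^{-l/4}\le CmK^{-1/4}$ to the sum defining $\mathcal E(K,T)$.
Emptying them leaves a pattern, and (F2) gives $\sum_l4^l(k_l-b_l)\le Q$. Adding
\eqref{abel}, we find $\sum_l4^lk_l\le5Q+80T^2$. The remaining levels contribute at
most four times this amount.
\end{proof}

\section{Deterministic instruments}\label{sec:det}

The first filter uses only uniform convexity. By Ball, Carlen and Lieb \cite{BCL},
for $1<p\le2$ the function $\frac12\|\cdot\|_p^2$ on $M_n$ is strongly convex with
constant $p-1$ with respect to $\|\cdot\|_p$.

\begin{lemma}\label{lem:filter1}
Assume \eqref{tail}, let $2\le q<\infty$, and put $T=r^{1/2-1/q}\|\eta\|_q$. Then
there is a $(512B,T,8qT^2)$-filter.
\end{lemma}

\begin{proof}
Let $1/q+1/q'=1$ and $\lambda=4q\|\eta\|_q^2$. Define
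\[
\Phi(S)=\max_{x\in D_r}\Big\{\Rea\langle S,x\rangle-\frac\lambda2\|x\|_{q'}^2\Big\},
\]
and let $x_S$ be the maximizer. By strong convexity, the expression in braces is at
most $\Phi(S)-\frac{\lambda}{2(q-1)}\|x-x_S\|_{q'}^2$ on $D_r$. H\"older's
inequality then gives
\[
\Phi(S+H)\le\Phi(S)+\Rea\langle H,x_S\rangle+\frac{q-1}{2\lambda}\|H\|_q^2 .
\]
Start from $S=0$, where $\Phi=0$. Accept $(t,\eps,y)$ if
$|\langle y,x_S\rangle|\le t/8$, and in that case replace $S$ by $S+t\eps y$.
Property (F1) follows from \eqref{tail}. Each acceptance increases $\Phi$ by at
most $t^2/4$. If $x$ is as in (F2), the final $S$ satisfies
\[
\frac12\sum_{\rm accepted}t_i^2-\frac\lambda2\|x\|_{q'}^2\le\Phi(S)
\le\frac14\sum_{\rm accepted}t_i^2 .
\]
Since $\|x\|_{q'}\le\|x\|_1^{1-2/q}\|x\|_2^{2/q}\le r^{1/2-1/q}$, this proves (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemma~\ref{lem:var}, \eqref{tail} holds with $B=1+\kappa^2$. Let $T$ be as in
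Lemma~\ref{lem:filter1}. Then $|\langle Y,x\rangle|\le T$ on $D_r$, and
$T^2\ge r^{1-2/q}n^{1+2/q}\ge rn$. Lemma~\ref{lem:trunc} and
Proposition~\ref{prop:filter} show that, with probability at least $1-1/n$,
\[
\Delta(D_r)\le C\Big(K^2\sqrt{\frac{T^2}m}+\frac BK+K^{-1/4}+\frac{qT^2}m\Big).
\]
Choosing $K$ large in terms of $\delta$ and $\kappa$ proves the first assertion.

Now let $\eta$ be given by \eqref{chirp}, and write $f(a,b)=a^3+3\nu ab^2$. For
$g=((k,j),(k',j'))$,
\[
\langle\eta,\sigma(g)\eta\rangle=\sum_{a,b}\omega^{f(a-j,b-j')-f(a,b)+ka-k'b}.
\]
If $j=j'=0$ and $g\neq0$, the sum vanishes. If $(j,j')\ne0$, the exponent has
degree two, with quadratic part $-3(ja^2+2\nu j'ab+\nu jb^2)$. The determinant
$9\nu(j^2-\nu j'^2)$ of this form is nonzero, so the Gauss sum has modulus $n$. Thus
$\kappa(\eta)=1$. Also $(\eta^*\eta)_{bb'}=n1_{\{b'=\pm b\}}$, so $\|\eta\|^2=2n$.
With $q=2\ell$ we obtain
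$qr^{1-2/q}\|\eta\|_q^2\le4\ell\,rn(n/r)^{1/\ell}\le4e\,\ell\,rn$.
\end{proof}

\section{Generic instruments}\label{sec:gen}

We prove Theorem~\ref{thm:gen} by treating the measurements below and above
$(rn)^{3/10}$ separately. The former cause no logarithmic loss. The latter are
governed by the obstruction of Section~\ref{sec:lower}.

\subsection{A filter without a logarithm}

\begin{prop}\label{prop:barrier}
Let $n$ be sufficiently large. Assume \eqref{tail} with $B\ge1$, and suppose that
$\|\eta\|\le3\sqrt n$ and $\kappa(\eta)^2\le n^{1/10}$. Then there is a
$(CB,(rn)^{3/10},Crn)$-filter.
\end{prop}

\begin{proof}
Let $p=20$ and $F(M)=\tr M^{-p}$. A \emph{state} is a positive definite
$M\in M_{2n}$ with $F(M)\le2n$, and we start from $M=\Id$. Let $\gamma$ be a
numerical constant to be chosen, and let $\lambda=4\gamma+2$. Given a state $M$ and
a triple $(t,\eps,y)$, put $\rho=M^{-p-1}$ and
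\[
a=\frac{t}{\lambda\sqrt{rn}},\qquad
V=\gamma a^2\Big(\Id+\sqrt r\,\frac{\rho}{\|\rho\|_2}\Big),\qquad
H=\frac1{\sqrt n}\begin{pmatrix}0&\eps y\\ \bar\eps y^*&0\end{pmatrix}.
\]
We accept the triple if $M+V-aH$ is a state, and in that case we move to this state.

\smallskip\noindent\textbf{Step 1: Property (F2).}
Let $x=\sum_is_ib_ic_i^*$ be a singular value decomposition of the matrix in (F2).
Put
\[
Z=\frac12\sum_is_i\binom{b_i}{c_i}\binom{b_i}{c_i}^*\succeq0 .
\]
Then $\tr Z\le\sqrt r$ and $\|Z\|_2\le1$. At each accepted step,
\[
\tr(ZV)\le2\gamma a^2\sqrt r,\qquad
a\tr(ZH)=\frac a{\sqrt n}\Rea\langle\eps y,x\rangle\ge\frac\lambda2a^2\sqrt r .
\]
So $\tr(ZM)$ decreases by at least $a^2\sqrt r$. It is initially at most $\sqrt r$
and it stays nonnegative. Hence the accepted triples satisfy $\sum a_i^2\le1$, that
is, $\sum t_i^2\le\lambda^2rn$.

\smallskip\noindent\textbf{Step 2: Expansion of $F$.}
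Put $w=\|\rho\|_1+\sqrt r\|\rho\|_2$ and $R=(M+V)^{-1}$. We have
$M\succeq(2n)^{-1/20}\Id$ and $a\le(rn)^{-1/5}$. Consequently
$\|V\|\le2\gamma n^{-3/10}$ and $\|aH\|\le3n^{-1/5}$. For large $n$ it follows that
$V\preceq M$ and $M+V-sH\succeq M/2$ for $0\le s\le a$. Since $V$ commutes with $M$,
we have $2^{-p-1}\rho\preceq R^{p+1}\preceq\rho$, and scalar convexity gives
\begin{equation}\label{gain}
F(M+V)\le F(M)-p\tr(R^{p+1}V)\le F(M)-p2^{-p-1}\gamma a^2w .
\end{equation}
The third derivative of $s\mapsto F(M+V-sH)$ is a sum of $p(p+1)(p+2)$ traces. Each
contains three factors $H$ and $p+3$ factors $(M+V-sH)^{-1}$. By H\"older's
inequality and monotonicity of eigenvalues, its modulus on $[0,a]$ is at most
$C\tr M^{-p-3}\le Cn^{1/10}w$. As $an^{1/10}\le1$, Taylor's formula yields
\begin{equation}\label{taylor}
F(M+V-aH)\le F(M+V)+pa\tr(R^{p+1}H)
+\frac{pa^2}2\sum_{i=1}^{p+1}\tr(R^iHR^{p+2-i}H)+Ca^2w,
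\end{equation}
where $C$ does not depend on $\gamma$.

\smallskip\noindent\textbf{Step 3: Property (F1).}
Let $y=Y$ be random, and note that $R$ does not depend on $Y$. Let $z$ be the upper
right $n\times n$ block of $R^{p+1}$. Then $\sqrt r\,z/w\in D_r$. By \eqref{tail} at
level $t/\lambda=a\sqrt{rn}$, outside an event of probability $B\lambda^3t^{-3}$,
\begin{equation}\label{first}
|\tr(R^{p+1}H)|\le\frac2{\sqrt n}|\langle Y,z\rangle|\le2aw .
\end{equation}

Next let $A=R^i$ and $A'=R^{p+2-i}$, where $1\le i\le p+1$. Splitting $H$ into its
two blocks gives
\[
\tr(AHA'H)=\|A^{1/2}HA'^{1/2}\|_2^2\le
\frac2n\big(\langle Y,A_{11}YA'_{22}\rangle+\langle Y,A'_{11}YA_{22}\rangle\big),
\]
where the subscripts denote diagonal blocks. By Lemma~\ref{lem:var} and Chebyshev's
inequality, each inner product is at most
$\tr A\tr A'+\sqrt{rn}\,\|A\|_2\|A'\|_2$ outside an event of probability
$\kappa(\eta)^2/(rn)\le(rn)^{-9/10}\le t^{-3}$. From $\tr R^p\le2n$ we get
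$\tr R\le2n$ and $\tr R^2\le2n$. Since $s\mapsto\tr R^s$ is log-convex,
\[
\tr A\tr A'\le\tr R\,\tr R^{p+1}\le2n\|\rho\|_1,\qquad
\|A\|_2\|A'\|_2\le\|R\|_2\|R^{p+1}\|_2\le\sqrt{2n}\,\|\rho\|_2 .
\]
Thus, outside an event of probability $2(p+1)t^{-3}$,
\begin{equation}\label{second}
\tr(R^iHR^{p+2-i}H)\le8w\qquad\text{for }1\le i\le p+1 .
\end{equation}

When \eqref{first} and \eqref{second} hold, \eqref{gain} and \eqref{taylor} give
\[
F(M+V-aH)\le F(M)+(C-p2^{-p-1}\gamma)a^2w
\]
with $C$ independent of $\gamma$. Choose $\gamma$ so that the last term is negative.
The triple is then accepted, which proves (F1).
\end{proof}

\subsection{Properties of a generic instrument}

For $u_1,\dots,u_k\in\Z_n^2$ define
\[
\beta(u_1,\dots,u_k)=\sup\Big\{\Big\|\sum_jz_jW_{u_j}\Big\|^2:\ \sum_j|z_j|^2=1\Big\}.
\]
This is an analogue of the commutation index of Pauli strings, see \cite{XSW}. It
lies in $[1,k]$ and does not increase on passing to a subfamily. For a family
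$h_j=(u_j,v_j)$ in $G$, let $\beta^*(h_1,\dots,h_k)$ be the largest value of $\beta$
on the nonempty families $(u_j)_{j:v_j=v}$ and $(v_j)_{j:u_j=u}$, where
$u,v\in\Z_n^2$.

\begin{lemma}\label{lem:generic}
For large $n$, a uniformly random instrument has the following properties with
probability at least $1-1/n$.
\begin{enumerate}
\item[i)] $\|\eta\|\le3\sqrt n$ and $\kappa(\eta)^2\le C\ln n$.
\item[ii)] For every $r\le n/\ln n$, \eqref{tail} holds with a numerical constant $B$.
\item[iii)] For every $r$, every $1\le k\le(rn)^{9/20}$ and all $h_1,\dots,h_k\in G$,
\[
\sup_{x\in D_r}\sum_{j=1}^k|\langle\sigma(h_j)\eta,x\rangle|^2
\le C\,rn\,\beta^*(h_1,\dots,h_k).
\]
\end{enumerate}
\end{lemma}

We use the following consequence of \cite[Corollary~2.2 and Lemma~2.5]{BBvH}. If $X$
is a centered $n\times n$ matrix with jointly Gaussian entries, and
$\operatorname{Cov}X$ is the covariance matrix of its $n^2$ entries, then
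\begin{equation}\label{bbvh}
\E\|X\|\le C\big(\|\E XX^*\|^{1/2}+\|\E X^*X\|^{1/2}
+\|\operatorname{Cov}X\|^{1/2}\ln^{3/2}n\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Write $\eta=n\xi/\|\xi\|_2$, where $\xi$ has independent standard complex Gaussian
entries. With probability $1-Ce^{-cn}$ we have $\|\xi\|_2\ge0.9n$ and
$\|\xi\|\le2.5\sqrt n$. This gives the bound on $\|\eta\|$, and it lets us transfer
the estimates below from $\xi$ to $\eta$.

i) For $g\ne0$, the operator $\sigma(g)$ is unitary and has trace zero.
Diagonalize it and apply Bernstein's inequality for exponential variables. This
gives $|\langle\xi,\sigma(g)\xi\rangle|\le Cn\sqrt{\ln n}$ with probability
$1-n^{-6}$. Now take a union bound over $g$.

ii) Give $G$ the uniform probability measure, and consider the norm
\[
\|f\|_{(r)}=\inf\big\{\|f_1\|_{L_4(G)}+\sqrt{n/r}\,\|f_2\|_{L_2(G)}:\ f=f_1+f_2\big\}.
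\]
Fix $x\in\mathcal N$ and let $f_x(g)=\langle\sigma(g)\xi,x\rangle$. Then
$\E\|f_x\|_{(r)}\le\E\|f_x\|_{L_4}\le2$. By Lemma~\ref{lem:var},
$\|f_x\|_{L_2}=\|\xi\|_2\|x\|_2/n$, so $\|f_x\|_{(r)}$ is $(rn)^{-1/2}$-Lipschitz in
$\xi$. Gaussian concentration and \eqref{net} show that
$\sup_{x\in D_r}\|f_x\|_{(r)}\le C$ with probability $1-e^{-rn}$. Together with i)
and Lemma~\ref{lem:var}, this gives, for $x\in D_r$ and $t\ge1$,
\[
\PP(|\langle Y,x\rangle|\ge t)\le C\min\Big\{\frac1{t^4}+\frac{r}{nt^2},\
\frac{\ln n}{t^4}\Big\}
\le\frac C{t^4}+\frac C{t^3}\sqrt{\frac{r\ln n}n}\le\frac B{t^3}.
\]

iii) Fix the $h_j=(u_j,v_j)$ and a unit vector $z\in\C^k$, and let
$X=\sum_jz_j\sigma(h_j)\xi$. Since $\E\,\xi A\xi^*=(\tr A)\Id$, \eqref{weyl} gives
\[
\E XX^*=n\sum_vS_vS_v^*,\qquad S_v=\sum_{j:v_j=v}z_jW_{u_j}.
\]
Hence $\|\E XX^*\|\le n\beta^*$, and in the same way $\|\E X^*X\|\le n\beta^*$. The
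linear map $\xi\mapsto X$ has norm at most $\sqrt k$, so
$\|\operatorname{Cov}X\|\le k\le n^{9/10}$. By \eqref{bbvh},
$\E\|X\|\le C\sqrt{n\beta^*}$.

The norm $\|X\|_*=\sup_{x\in D_r}|\langle X,x\rangle|$ is at most
$\min\{\sqrt r\|X\|,\|X\|_2\}$. So it has mean at most $C\sqrt{rn\beta^*}$ and is
$\sqrt k$-Lipschitz in $\xi$. Therefore
\[
\PP\big(\|X\|_*>C\sqrt{rn\beta^*}\big)\le e^{-rn/k}\le\exp\big(-(rn)^{11/20}\big).
\]
There are $n^{4k}$ families $(h_j)$, and the unit sphere of $\C^k$ has a $1/2$-net
with at most $25^k$ points. Since $(25n^4)^k\le\exp(C(rn)^{9/20}\ln n)$, we may take
a union bound over the families, the net, $k$ and $r$. Passing from the net to all
$z$ costs a factor $2$, and the supremum of $\|X\|_*^2$ over $z$ is the left side
of iii) for $\xi$.
\end{proof}

\subsection{Samples with a common factor}

It remains to bound $\beta^*(g_1,\dots,g_m)$. The next lemma is a converse to the
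first part of the proof of Lemma~\ref{lem:bad}. A large value of $\beta$ forces many
of the commutation phases into short arcs.

\begin{lemma}\label{lem:beta}
Let $n$ be large, $\lambda=40L_0$ and $k=\lfloor\lambda^{1.01}\rfloor$. If
$u_1,\dots,u_k$ are independent and uniform in $\Z_n^2$, then
$\PP(\beta(u_1,\dots,u_k)\ge\lambda)\le2n^{-7}$.
\end{lemma}

\begin{proof}
Put $\omega_{ij}=\omega^{[u_i,u_j]}$ and $d=\lfloor k^{1/10}\rfloor$.

\smallskip\noindent\textbf{Step 1: The phases are spread out.}
Let $I$ be the set of $j$ for which there is no relation
$\theta_ju_j=\sum_{i<j}\theta_iu_i$ with integers $|\theta_i|\le k$ and
$1\le\theta_j\le k$. Since $n$ is prime, each such relation determines $u_j$. Given
$u_1,\dots,u_{j-1}$, the probability that $j\notin I$ is thus at most
$(2k+1)^k/n^2=n^{-2+o(1)}$. So with probability at least $1-n^{-7}$, at most three
indices lie outside $I$. The vectors $(u_i)_{i\in I}$ satisfy no nontrivial relation
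with coefficients of modulus at most $k$.

We claim that, for any fixed set $E$ of pairs $i<j$ and any fixed unimodular numbers
$\zeta_{ij}$,
\begin{equation}\label{arcs}
\PP\big(i\in I\text{ and }|\omega_{ij}-\zeta_{ij}|\le1/d
\text{ for all }(i,j)\in E\big)\le(4/d)^{|E|}.
\end{equation}
The Fej\'er kernel $\psi(z)=d^{-1}|1+z+\dots+z^{d-1}|^2$ on the unit circle has
constant coefficient $1$ and degree less than $d$. It is at least $d/4$ when
$|z-1|\le1/d$. Condition on $u_1,\dots,u_{j-1}$, and suppose that all $i$ with
$(i,j)\in E$ belong to $I$. Then
$\prod_{i:(i,j)\in E}\psi(\omega_{ij}\bar\zeta_{ij})$ has conditional mean $1$,
because every other term of its expansion is a multiple of a nontrivial character
of $u_j$. Applying Markov's inequality successively for $j=2,\dots,k$ proves
\eqref{arcs}.

\smallskip\noindent\textbf{Step 2: A net of Gram matrices.}
Let $\mathcal C$ be the set of positive semidefinite $k\times k$ matrices with unit
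diagonal. Deleting the eigenvalues below $\sqrt k$ changes an element of
$\mathcal C$ by at most $k^{3/4}$ in $\|\cdot\|_2$. What remains has rank at most
$\sqrt k$ and Hilbert--Schmidt norm at most $k$. By the volume bound for low-rank
matrices, $\mathcal C$ therefore has a $3k^{3/4}$-net $\mathcal A\subset\mathcal C$
with $\ln|\mathcal A|\le Ck^{3/2}\ln k=o(\lambda^2)$.

If $A\in\mathcal A$ and $\|A\|_2\ge0.9\lambda$, then at least $\lambda^2/3$ pairs
$i<j$ satisfy $|A_{ij}|\ge k^{-1/20}$. This is because all entries have modulus at
most $1$ and $k^{1.9}=o(\lambda^2)$. For each such $A$, fix a set $E_A$ of
$\lceil\lambda^2/4\rceil$ of these pairs.

\smallskip\noindent\textbf{Step 3: The union bound.}
Suppose that $\beta\ge\lambda$ and $|I|\ge k-3$. For a unit vector $b\in\C^n$ put
\[
\Gamma_{ij}=\langle W_{u_i}b,W_{u_j}b\rangle,\qquad
\Gamma'_{ij}=\langle W_{u_j}^*b,W_{u_i}^*b\rangle .
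\]
Both matrices belong to $\mathcal C$, and $\Gamma'_{ij}=\omega_{ij}\Gamma_{ij}$ by
\eqref{weyl}. Choose $b$ so that $\|\Gamma\|\ge\lambda$, and let $A,A'\in\mathcal A$
approximate $\Gamma,\Gamma'$. Then $\|A\|_2\ge0.9\lambda$ and
\[
\sum_{i,j}|A'_{ij}-\omega_{ij}A_{ij}|^2\le36k^{3/2}.
\]
Remove from $E_A$ the at most $36k^{1.9}$ pairs with
$|A'_{ij}-\omega_{ij}A_{ij}|>k^{-1/5}$, and the at most $3k$ pairs with $i\notin I$.
The remaining set $E$ has $|E|\ge\lambda^2/5$. Let $\zeta_{ij}$ be a unimodular
number nearest to $A'_{ij}/A_{ij}$. On $E$ we have
$|\omega_{ij}-\zeta_{ij}|\le2k^{-3/20}\le1/d$.

So the event in \eqref{arcs} occurs for some choice of $(A,A',E)$. The total
probability of these events is at most
\[
|\mathcal A|^2\,2^{\lambda^2}(4/d)^{\lambda^2/5}
\le\exp\Big(-\frac{\lambda^2\ln\lambda}{100}\Big)\le n^{-7},
\]
since $\lambda^2\ln\lambda=(800+o(1))\ln n$.
\end{proof}

\begin{cor}\label{cor:star}
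Let $n$ be large, $\ell\ge L_0$ and $m\le n^2e^{-\ell/2}$. Then
$\beta^*(g_1,\dots,g_m)\le40L$ with probability at least $1-3n^{-4}$.
\end{cor}

\begin{proof}
Let $k'=\lceil12\ln(en)/\ell\rceil$. The probability that some value occurs at least
$k'$ times among the $u_j$ or among the $v_j$ is at most
$2n^2(m/n^2)^{k'}\le2n^{-4}$. Outside this event, $\beta^*\le k'\le13\ln(en)/\ell$.

Moreover $k'\le14L_0\ln\ln n$, which for large $n$ is smaller than the number $k$ in
Lemma~\ref{lem:beta}. Given the $v_j$, each family $(u_j)_{j:v_j=v}$ is independent
and uniform, and the same holds with $u$ and $v$ exchanged. Apply
Lemma~\ref{lem:beta} to those of the $2n^2$ families that have fewer than $k'$
members. This gives $\beta^*\le40L_0$ outside a further event of probability
$4n^{-5}$. Finally, $L=\min\{\ln(en)/\ell,L_0\}$ because $\ell\ge L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
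For any instrument, bounding $\Delta(D_r)$ by the Hilbert--Schmidt norm of the error
in the empirical covariance gives $\E\Delta(D_r)^2\le n^4/m$. So any bounded range of
$n$ is covered by enlarging $C(\delta)$. We may therefore assume that
$n\ge n_0(\delta)$ and that $\eta$ has the properties in Lemma~\ref{lem:generic}. The
hypothesis $\ell\ge L_0$ then implies $r\le n/\ln n$.

Let $m_0=\lceil C_1(\delta)rnL\rceil$, and suppose first that $m_0\le m\le2m_0$. For
large $n$ we have $m\le n^2e^{-\ell/2}$, so Corollary~\ref{cor:star} applies. Assume
its event, and put $T=(rn)^{3/10}$. For $x\in D_r$ let
$J=\{j:|\langle Y_j,x\rangle|>T\}$. If $J$ contained $k=\lfloor(rn)^{9/20}\rfloor$
indices, Lemma~\ref{lem:generic}~iii) applied to them would give $kT^2\le CrnL$. This
is false for large $n$, since $kT^2\ge\frac12(rn)^{21/20}$. Hence $|J|<k$, and the
same estimate applied to $J$ gives
\[
\sum_{j\in J}|\langle Y_j,x\rangle|^2\le CrnL .
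\]
Propositions~\ref{prop:barrier} and~\ref{prop:filter} give
$\mathcal E(K,T)\le C(rn+mK^{-1/4})$ with probability at least $1-2n^{-4}$. By
Lemma~\ref{lem:trunc}, with total probability at least $1-6n^{-4}$,
\[
\Delta(D_r)\le C\Big(K^2\sqrt{\frac{rn}m}+K^{-1/4}+\frac{rnL}m\Big).
\]
This is at most $\delta/2$ if we choose first $K$ and then $C_1(\delta)$ large enough.
Since $\Delta(D_r)\le n^2$ always, we conclude that
\begin{equation}\label{batch}
\E\big(\Delta(D_r)-\delta/2\big)_+\le6n^{-2}.
\end{equation}

For an arbitrary $m\ge m_0$, split the samples into batches of sizes in $[m_0,2m_0]$.
The distortion is at most the weighted average of the distortions of the batches, so
\eqref{batch} persists by convexity. Markov's inequality gives
$\PP(\Delta(D_r)>\delta)\le12/(\delta n^2)\le1/n$.
\end{proof}

\begin{rem}
For $r\le n/\ln n$, repeated factors are the only source of loss. Take
$m=\lceil C(\delta)rn\rceil$, and discard every sample whose left or right factor has
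occurred earlier on the same side. The expected proportion discarded is at most
$2m/n^2=o(1)$. So, with probability tending to one, the truncated averages in
Lemma~\ref{lem:trunc} change by $o(1)$. The remaining samples have $\beta^*=1$, and
the proof above shows that they satisfy the RIP on $D_r$ with distortion $\delta$,
with probability tending to one. Thus Theorem~\ref{thm:lower} is a limitation of the
independent sampling used in \cite{JL2}. The orbit of a generic instrument contains
subsets that attain the Gaussian rate throughout this range.
\end{rem}

\end{document}
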